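\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newcommand\U{\mathcal{U}}
\newcommand\s{\mathcal{S}}
\newcommand\PP{\mathcal{P}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\eps{\varepsilon}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[The sampling rate of frame independent sampling]{The Sampling Rate of Frame Independent Sampling for Polynomials and Oversampled Fourier Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We reconstruct a function on $(-1,1)$ by a polynomial of degree less than $n$ from $N$ Fourier samples. Suppose that the rescaled frequencies have an even limit distribution $\nu$ with at least the Nyquist density throughout their band. Then the quasi-optimality constant of frame independent sampling tends to one if $n/N$ stays below an explicit number $c_\nu$ by a fixed margin, and grows exponentially if $n/N$ stays above it by a fixed margin. We have $c_\nu>0$ unless $\nu$ is exactly the Nyquist density. For a separated set of more than Nyquist density, truncated to $[-K,K]$, and for $\sqrt K\ll n\ll K$, we show that the smallest noise amplification is $\exp((\frac14+o(1))n^2/K)$, and that a bounded quasi-optimality constant raises it to $\exp((\frac\pi4+o(1))n^2/K)$.
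\end{abstract}

\maketitle

\section{Introduction}

Let $H=L^2(-1,1)$, and let the reconstruction space $G$ consist of the polynomials of degree less than $n$. Let the sampling space $U$ be spanned by the exponentials $e^{i\omega x}$, where $\omega$ runs through a set $\Omega$ of $N$ real frequencies. Berger and Gr\"ochenig \cite{BG} showed that \textit{frame independent sampling}, the oblique projection onto $G$ along $P_U(G)^\perp$, has the smallest quasi-optimality constant of all reconstructions from these samples. This constant depends only on $G$ and $U$, and not on the frame bounds. We ask how many Fourier samples are needed to keep it bounded.

Two examples show what is at stake. If $\Omega=\pi\mathbb Z\cap[-K,K]$, then the exponentials are orthogonal, and frame independent sampling is the least squares fit, which is also called \textit{generalized sampling} \cite{AHP}. In this case a number of samples of order $n^2$ is sufficient \cite{HG} and necessary \cite{AHS}. If, on the other hand, all $N$ frequencies tend to zero, then $U$ tends to the space of polynomials of degree less than $N$, and $N=n$ samples suffice.

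We prove that an arbitrarily small fixed amount of oversampling already makes the rate linear, and we find the sharp constant. For frequencies whose asymptotic density is $d>1$ times the Nyquist density, the critical degree is
\[
 n\sim N\sqrt{\frac{\pi}{2d}\cot\frac{\pi}{2d}} .
\]
No lattice structure or separation is required, and there is a similar formula for every even variable density that nowhere in the band falls below the Nyquist density.

This gain is paid for with stability. We determine the price for separated oversampled sets with bandwidth $K$, in the range $\sqrt K\ll n\ll K$. There generalized sampling, the most stable method, is not quasi-optimal. The smallest noise amplification of a quasi-optimal method is that of generalized sampling raised to the power $\pi+o(1)$.

The closest earlier result is due to Adcock, Gataric and Romero \cite{AGR}, who extended the quadratic stability barrier of \cite{AHS} to nonuniform and oversampled sets. Their barrier concerns stability, and it does not restrict the quasi-optimality constant by itself. A family of operators between the two projections is studied in \cite{BGM}. For equispaced frequencies $U$ is a Fourier extension space \cite{AH1,WCH}. The change of variables used in those papers offers another route to a linear rate in that case, and the constant above is consistent with the endpoint asymptotics in \cite[Theorem 4.5]{WCH}. For nonuniform frequencies this change of variables is not available, and we use potential theory.

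\section{Quasi-optimality and its cost}

We write $\hat f(z)=\int f(x)e^{-izx}dx$ and $z=t+iy$. The analysis operator is $\U^*f=\{\hat f(\omega)\}_{\omega\in\Omega}$, and the frame operator is $\s=\U\U^*$. A \textit{reconstruction} is a mapping $F=Q\U^*$ with a linear $Q:\CC^N\to G$. As in \cite{AHP,BG}, we denote by $\mu(F)$ and $\eta(F)$ the smallest constants such that
\[
 \|f-Ff\|\le\mu(F)\dist(f,G),\qquad \|Ff\|\le\eta(F)\|\U^*f\|\qquad\text{for all }f\in H.
\]
All our lower bounds come from the resulting inequality
\begin{equation}\label{basic}
 \|f\|\le\mu(F)\dist(f,G)+\eta(F)\|\U^*f\|.
\end{equation}

The subspace angle is defined by $\cos\varphi_{GU}=\min\{\|P_Up\|:p\in G,\ \|p\|=1\}$. Equivalently,
\begin{equation}\label{sine}
 \sin\varphi_{GU}=\max\{\|P_Gf\|:f\in U^\perp,\ \|f\|=1\}.
\end{equation}
Let $\PP_{GW}$ denote the projection with range $G$ and kernel $W$. If $\cos\varphi_{GU}>0$, then frame independent sampling and generalized sampling are
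\[
 F_0=\PP_{G\,P_U(G)^\perp}\qquad\text{and}\qquad F_1=\PP_{G\,\s(G)^\perp}.
\]
By \cite[Theorems 2.6--2.8]{BG} and \cite[Section 4, Theorem 6.2]{AHP}, $F_0$ minimizes $\mu$, $F_1$ minimizes $\eta$ among the reconstructions with $\mu<\infty$, and
\begin{equation}\label{known}
 \mu(F_0)=\|F_0\|=\frac1{\cos\varphi_{GU}},\qquad
 \frac1{\eta(F_1)}=\min_{p\in G,\ \|p\|=1}\|\U^*p\|.
\end{equation}
The first formula holds for every finite dimensional $U$. If $\cos\varphi_{GU}=0$, we set $\mu(F_0)=\infty$.

\begin{defi}
Let $b>0$, and let $\nu$ be an even probability measure on $[-b,b]$ with $d\nu\ge ds/\pi$ on $[-b,b]$. A sequence of sets $\Omega_N\subset\RR$ with $N\to\infty$ elements \emph{has distribution $\nu$} if
\[
 \frac1N\sum_{\omega\in\Omega_N}\delta_{\omega/N}\to\nu\ \text{ weakly}\qquad\text{and}\qquad
 \limsup_{N\to\infty}\frac1N\max_{\omega\in\Omega_N}|\omega|\le b.
\]
We define $c_\nu\ge0$ by
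\begin{equation}\label{cnu}
 c_\nu^2=\max_{r\ge b}\Big(2\int\sqrt{r^2-s^2}\,d\nu(s)-r^2\Big).
\end{equation}
\end{defi}

Necessarily $b\le\pi/2$, and $b=\pi/2$ means that $\nu$ is the Nyquist density $ds/\pi$.

\begin{thm}\label{rate}
Let $\Omega=\Omega_N$ have distribution $\nu$. For every $c>0$ with $c\ne c_\nu$ there is a $\delta>0$ such that the following holds for all large $N$.
\begin{enumerate}
\item[(i)] If $c<c_\nu$ and $n\le cN$, then $\mu(F_0)\le1+e^{-\delta N}$.
\item[(ii)] If $c>c_\nu$ and $n\ge cN$, then $\mu(F)\ge e^{\delta N}$ for every reconstruction $F$.
\end{enumerate}
Moreover, $c_\nu>0$ if and only if $b<\pi/2$.
\end{thm}

For the next two theorems we fix a separated set $\Lambda\subset\RR$ whose lower Beurling density $\lim_{r\to\infty}\inf_x\#(\Lambda\cap[x,x+r])/r$ is greater than $1/\pi$. We consider a sequence of pairs $(n,K)$ with
\begin{equation}\label{regime}
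 \Omega=\Lambda\cap[-K,K],\qquad \tau:=\frac{n^2}K\to\infty,\qquad\frac nK\to0.
\end{equation}
Thus $\tau=o(n)$ and $n=o(K)$.

\begin{thm}\label{gs}
Assume \eqref{regime}. Then $F_1$ exists for large $K$, and
\[
 \lim\frac{\log\eta(F_1)}\tau=\lim\frac{\log\mu(F_1)}\tau=\frac14.
\]
\end{thm}

\begin{thm}\label{price}
Assume \eqref{regime}.
\begin{enumerate}
\item[(i)] Every sequence of reconstructions with $\log\mu(F)=o(\tau)$ satisfies
\[
 \liminf\frac{\log\eta(F)}\tau\ge\frac\pi4.
\]
\item[(ii)] Let $\gamma>\pi/4$, and let $U_\gamma$ be spanned by the eigenvectors of $\s$ with eigenvalue at least $e^{-2\gamma\tau}$. For some $\delta>0$ and all large $K$, the projection $F=\PP_{G\,P_{U_\gamma}(G)^\perp}$ is a reconstruction with
\[
 \mu(F)\le1+e^{-\delta\tau}\qquad\text{and}\qquad\eta(F)\le2e^{\gamma\tau}.
\]
\end{enumerate}
\end{thm}

Theorem \ref{rate} identifies $c_\nu N$ as the critical degree for quasi-optimality. Theorem \ref{gs} shows that oversampling does not make generalized sampling quasi-optimal anywhere in the range \eqref{regime}. Theorem \ref{price} gives the exact exponential cost of quasi-optimality in this range. It is attained by frame independent sampling after a spectral truncation, a regularization that is standard for frames \cite{AH2}.

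The bounds in Theorem \ref{rate}(ii) and Theorem \ref{price}(i) extend to arbitrary, possibly nonlinear, mappings $Q:\CC^N\to H$ that satisfy
$\|f-Q(\U^*f+e)\|\le\mu\dist(f,G)+\eta\|e\|$ for all $f$ and $e$. Indeed, such a mapping has $Q(0)=0$, and the choice $e=-\U^*f$ gives \eqref{basic}.

From now on $C$ and $\delta$ denote positive constants that are independent of $n$, $N$, $K$ and may change from line to line.

\section{The potential of the sampling distribution}

We use the following facts, which can be found in \cite[Chapter 3]{Ra}.
\begin{enumerate}
\item[(P1)] Let $w$ be subharmonic and bounded above in the plane slit along two real rays. If $\limsup w\le0$ at all but finitely many boundary points, then $w\le0$.
\item[(P2)] If subharmonic functions $w_j$ are locally uniformly bounded above, then the upper semicontinuous regularization $w$ of $\limsup w_j$ is subharmonic (possibly $w\equiv-\infty$). If $w\le g$ on an open set, with $g$ continuous, then $w_j\le g+o(1)$ on its compact subsets.
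\item[(P3)] If $w$ is subharmonic on $\CC$ and $v_0\in\RR$, then $w(v_0)=\limsup w(v)$ as $v\to v_0$ with $\Im v<0$.
\end{enumerate}

Let $\Omega_N$ have distribution $\nu$, and set
\[
 \Pi_N(z)=\prod_{\omega\in\Omega_N}(z-\omega/N),\qquad L(z)=\int\log|z-s|\,d\nu(s).
\]
Weak convergence, applied to $\log|1-s/z|$ and to truncations of $\log|z-s|$, gives
\begin{align}
 &N^{-1}\log|\Pi_N|-L\to0\quad\text{uniformly on }|z|\ge r,\text{ for every }r>b,\label{unif}\\
 &\limsup N^{-1}\log|\Pi_N(z_N)|\le L(z)\quad\text{whenever }z_N\to z.\label{descent}
\end{align}

The function $A(r)=2\int\sqrt{(r^2-s^2)_+}\,d\nu(s)-r^2$ is locally absolutely continuous, with $A(0)=0$ and
\[
 A'(r)=2r\Big(\int_{|s|<r}\frac{d\nu(s)}{\sqrt{r^2-s^2}}-1\Big).
\]
Since $d\nu\ge ds/\pi$, we have $A'\ge0$ on $(0,b)$. On $(b,\infty)$ the integral decreases strictly to zero. Its limit at $b$ is at least $1$, with equality only if $b=\pi/2$. Hence there is a unique $R\ge b$ such that
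\begin{equation}\label{defR}
 \int\frac{d\nu(s)}{\sigma_s}=1,\qquad\text{where }\sigma_s=\sqrt{R^2-s^2},
\end{equation}
and $dA$ is a positive measure on $[0,R]$ of mass $A(R)=c_\nu^2$. If $b<\pi/2$, then $R>b$ and $A'>0$ on $(b,R)$. If $b=\pi/2$, then $R=b$ and $A=0$ on $[0,R]$. This proves the last statement of Theorem \ref{rate}. From $\sigma_s\le R^2/\sigma_s$ we also get $c_\nu\le R$.

Square roots are taken with nonnegative real part. Let $k_r(z)=\Re(r^2-z^2)^{-1/2}\ge0$, with $k_r(\pm r)=0$, and define
\[
 V(z)=\frac12\int_0^Rk_r(z)\,dA(r),\qquad V_c(z)=\int_0^c(c-r)k_r(z)\,dr.
\]
The function $V$ is even, tends to zero at infinity, and vanishes at real $t$ with $|t|\ge R$. If $c_\nu>0$, then $V>0$ on $(-R,R)$.

\begin{lem}\label{psi}
We have $|y|-V=L+\psi$, where $\psi$ is subharmonic and uniformly continuous on $\CC$, and harmonic on $D=\CC\setminus\{t\in\RR:|t|\ge R\}$.
\end{lem}
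\begin{proof}
Let $\zeta=\sqrt{R^2-z^2}$. Direct integration gives
\[
 \int_0^Rrk_r(z)\,dr=\Re\zeta-|y|,\qquad
 \int_{|s|}^R\frac{rk_r(z)\,dr}{\sqrt{r^2-s^2}}=\log\frac{|\zeta+\sigma_s|}{|s^2-z^2|^{1/2}}.
\]
Since $\nu$ is even, the identity holds with
\[
 \psi(z)=\Re\zeta-\int\log|\zeta+\sigma_s|\,d\nu(s).
\]
This function is harmonic on $D$, and by \eqref{defR} it is a Lipschitz function of $\zeta$ on $\Re\zeta\ge0$. As $\zeta$ is uniformly continuous on the closed upper half-plane and $\psi(\bar z)=\psi(z)$, also $\psi$ is uniformly continuous.

Let $t$ be real with $|t|>R$. As $z\to t$ we have $\Re\zeta\to0$ and $|\zeta|^2\to t^2-R^2>0$. Thus near $t$ the inequality $|\zeta-\sigma_s|\ge\sigma_s$ holds for all $s$. Using $s^2-z^2=\zeta^2-\sigma_s^2$, we obtain there
\[
 L+\psi=\Re\zeta-\frac14\int\log\Big(1+\frac{4\sigma_s\Re\zeta}{|\zeta-\sigma_s|^2}\Big)d\nu(s)
 \ge\Re\zeta\Big(1-\int\frac{d\nu}{\sigma_s}\Big)=0,
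\]
with equality at $t$. Since $L$ is harmonic near $t$, the function $\psi$ has the submean property at $t$. The points $\pm R$ are removable because $\psi$ is continuous.
\end{proof}

We often use the variable $v=-1/z$, for which $\Im v=y/|z|^2$. From $k_r(z)=|\Im(v(1-r^2v^2)^{-1/2})|$ it follows that for real $v_0$ with $r|v_0|<1$,
\begin{equation}\label{klimit}
 \frac{k_r(z)}{|\Im v|}\to(1-r^2v_0^2)^{-3/2}\qquad\text{as }v\to v_0,\ v\notin\RR,
\end{equation}
locally uniformly in $r$. In particular, for real $t>R$,
\begin{equation}\label{X}
 X(t):=\lim_{z\to t,\ y\ne0}\frac{L(z)+\psi(z)}{|y|}=1-\frac12\int_0^R\frac{t\,dA(r)}{(t^2-r^2)^{3/2}}=1-\frac{c_\nu^2}{2t^2}+O(t^{-4}).
\end{equation}

For $r,\eps>0$ we define the arc
\[
 \Gamma_{r,\eps}=\{z:\ y\ge0,\ \dist(-1/z,[-1/r,1/r])=\eps\}.
\]
It is compact, avoids $0$, and meets $\RR$ orthogonally at its endpoints $\pm t_1$, where $t_1=(1/r+\eps)^{-1}<r$.

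\begin{lem}\label{compare}
If $0<c<c_\nu$ and $\eps$ is small, then $V>V_c$ on $\Gamma_{R,\eps}$.
\end{lem}
\begin{proof}
The function $(A(r)+r^2)/r=2\int\sqrt{(1-s^2/r^2)_+}\,d\nu$ is nondecreasing. Its value at $c_\nu$ is at most $2c_\nu$, because $A(c_\nu)\le A(R)=c_\nu^2$. Consequently
\[
 A(r)\le c_\nu^2-(c_\nu-r)_+^2\qquad\text{for }0\le r\le R,
\]
with equality at $0$ and at $R$. Therefore $\frac12\int_0^Rg\,dA\ge\int_0^{c_\nu}(c_\nu-r)g(r)\,dr$ for every nondecreasing $g\ge0$.

Let $v_0\in[-1/R,1/R]$ and $g(r)=(1-r^2v_0^2)^{-3/2}$. Fatou's lemma and \eqref{klimit} give, as $v\to v_0$ with $\Im v>0$,
\[
 \liminf\frac{V}{\Im v}\ge\int_0^{c_\nu}(c_\nu-r)g(r)\,dr>\int_0^c(c-r)g(r)\,dr=\lim\frac{V_c}{\Im v}.
\]
By compactness, $V>V_c$ at the nonreal points of $\Gamma_{R,\eps}$ if $\eps$ is small. At the endpoints we have $c<t_1<R$, and so $V>0=V_c$.
\end{proof}

\section{Fourier transforms of polynomials}

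Fix a scale $M>0$, and set $\phi_f(z)=\sqrt M\hat f(Mz)$, so that $\|\phi_f\|_{L^2(\RR)}^2=2\pi\|f\|^2$. Let $p\in G$ and $\tilde p(x)=p(-x)$. As in \cite{AHS}, repeated integration by parts expresses $\hat p$ by polynomials in the reciprocal frequency:
\begin{equation}\label{split}
\begin{gathered}
 \phi_p(z)=\frac{e^{iMz}a_p(-1/z)-e^{-iMz}a_{\tilde p}(1/z)}z,\\
 a_p(v)=\frac{-i}{\sqrt M}\sum_{m\ge0}p^{(m)}(-1)\Big(\frac{iv}M\Big)^m.
\end{gathered}
\end{equation}
Let $\alpha(v)=\max\{|a_p(v)|:p\in G,\ \|p\|=1\}$. In terms of the Legendre polynomials $P_k$ we have $\alpha^2=\sum_{k<n}(k+\frac12)|a_{P_k}|^2$.

\begin{lem}\label{contour}
Let $\Gamma=\Gamma_{r,\eps}$ have the endpoints $\pm t_1$. For every $f\in H$,
\[
 \|P_Gf\|\le\|\phi_f\|_{L^2(-t_1,t_1)}+\int_\Gamma\big(|\phi_f(z)|+|\phi_f(-z)|\big)e^{-My}\alpha(-1/z)\frac{|dz|}{|z|}.
\]
\end{lem}
\begin{proof}
For $p\in G$ with $\|p\|=1$ we have $2\pi\int f\tilde p\,dx=\int_\RR\phi_f\phi_p\,dt$. On $(-t_1,t_1)$ we use the Cauchy--Schwarz inequality. By \eqref{split}, the remaining part equals
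\[
 \int_{|t|>t_1}\big(\phi_f(t)a_p(-1/t)+\phi_f(-t)a_{\tilde p}(-1/t)\big)e^{iMt}\frac{dt}t.
\]
By the Riemann--Lebesgue lemma, $e^{iMz}\phi_f(\pm z)\to0$ as $z\to\infty$ in the closed upper half-plane. Hence the path may be replaced by $\Gamma$. Finally we take the supremum over $p$.
\end{proof}

\begin{lem}\label{debye}
The function $V_c$ is continuous on $\CC\setminus\{0\}$. If $M=N$ and $n\le cN$, then $\log\alpha(-1/z)\le NV_c(z)+o(N)$ uniformly on compact subsets of $\CC\setminus\{0\}$.
\end{lem}
\begin{proof}
Write $a_k=a_{P_k}$. The identities $P_{k+1}'-P_{k-1}'=(2k+1)P_k$ and $P_{k+1}(-1)=P_{k-1}(-1)$ yield
\[
 \begin{pmatrix}a_{k+1}\\a_k\end{pmatrix}=T\Big(\frac{k+1/2}N\Big)\begin{pmatrix}a_k\\a_{k-1}\end{pmatrix},\qquad
 T(s)=\begin{pmatrix}2isv&1\\1&0\end{pmatrix}.
\]
The spectral radius $\varrho(s)$ of $T(s)$ is continuous in $(s,z)$, and
\[
 \log\varrho(s)=\log\frac{|s+\sqrt{s^2-z^2}|}{|z|}=\int_0^sk_r(z)\,dr\ge0.
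\]
Thus $V_c=\int_0^c\log\varrho(s)\,ds$, which is continuous.

The functions $2^{-j}\log\|T(s)^{2^j}\|$ decrease to $\log\varrho(s)$. By Dini's theorem they converge uniformly for $s\in[0,c]$ and $z$ in the given compact set. For $\eps>0$ we may therefore fix $m$ with $\|T(s)^m\|\le e^{\eps m}\varrho(s)^m$. A product of $m$ consecutive matrices of the recursion is $T(s)^m+O(1/N)$, and so its norm is at most $e^{2\eps m}\varrho(s)^m$ for large $N$. We multiply these bounds and obtain a Riemann sum for $V_c$ in the exponent. Hence $\log|a_k|\le N(V_c+2\eps c+o(1))$ for all $k<n$.
\end{proof}

In the rest of this section we assume \eqref{regime} and take $M=K$. Let
\[
 h_b(z)=\frac1\pi\int_{-b}^b\frac{|y|\,ds}{|z-s|^2}
\]
be the harmonic measure of an interval $[-b,b]$. Let $\Phi$ belong to the Hardy space $H^2$ of the upper half-plane, let $\gamma\ge0$, and set $B=\|\Phi\|_{L^2(\RR)}+e^{\gamma\tau}\|\Phi\|_{L^2(-b,b)}$. The product of $\Phi$ and the outer function of modulus $e^{\gamma\tau h_b}$ has $H^2$-norm at most $B$. Therefore, for $y>0$,
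\begin{equation}\label{two}
 \int_\RR|\Phi(t+iy)|^2e^{2\gamma\tau h_b(t+iy)}dt\le B^2,\qquad|\Phi(z)|\le By^{-1/2}e^{-\gamma\tau h_b(z)}.
\end{equation}
We apply this to $\Phi(z)=e^{iKz}\phi_f(\pm z)$. If $f\in H$ satisfies $\|f\|=1$ and $\|\phi_f\|_{L^2(-b,b)}=O(e^{-\gamma\tau})$, then
\begin{equation}\label{twof}
 |\phi_f(z)|\le C|y|^{-1/2}e^{K|y|-\gamma\tau h_b(z)}\qquad\text{for }y\ne0.
\end{equation}

\begin{lem}\label{edge}
Locally uniformly on $\CC$, we have $\log\alpha(v)\le\frac\tau2(\Im v)_++o(\tau)$. If $4b\gamma>1$ and a sequence of unit vectors $p\in G$ satisfies $\|\phi_p\|_{L^2(-b,b)}=O(e^{-\gamma\tau})$, then $a_p\to0$ uniformly on $[-1/b,1/b]$.
\end{lem}
\begin{proof}
For $m\le k<n$ we have $|P_k^{(m)}(-1)|=\frac{(k+m)!}{2^mm!(k-m)!}\le\frac{(n^2/2)^m}{m!}$. Hence
\begin{equation}\label{crude}
 \alpha(v)\le\sqrt\tau\,e^{\tau|v|/2}.
\end{equation}
Take unit vectors $p\in G$ with $\|\phi_p\|_{L^2(-b,b)}=O(e^{-\gamma\tau})$, where for now $\gamma\ge0$ is arbitrary. For $\gamma=0$ this is no restriction. Let $w$ be the regularization of $\limsup\tau^{-1}\log|a_p|$. By \eqref{crude} and (P2), $w$ is subharmonic and $w\le|v|/2$. By \eqref{split},
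\[
 a_p(-1/z)=ze^{-iKz}\phi_p(z)+e^{-2iKz}a_{\tilde p}(1/z).
\]
For fixed $z$ with $y<0$ the last term is at most $e^{-2K|y|+O(\tau)}$, and $\tau=o(K)$. So \eqref{twof} gives $w(-1/z)\le-\gamma h_b(z)$ for $y<0$. By (P3), $w\le0$ on $\RR$, and $w(v)\le-\gamma$ for real $v$ with $|v|>1/b$.

The Phragm\'en--Lindel\"of principle, applied to $w-\frac12\Im v$ in the two upper quadrants, now yields $w\le\frac12(\Im v)_+$. This holds for every sequence of unit vectors, and so (P2) gives the first statement.

Since $\Re\sqrt{b^{-2}-v^2}\ge|\Im v|$, the function
\[
 w(v)-\tfrac14\Im v-\tfrac14\Re\sqrt{b^{-2}-v^2}
\]
is nonpositive. It is subharmonic off the real rays $|v|\ge1/b$, and its upper limit is at most $-\gamma$ at real points with $|v|>1/b$. By (P1) and (P3) it is at most $-\gamma$ everywhere. Thus $w\le\frac1{4b}-\gamma$ on $\RR$. If $4b\gamma>1$, then $w\le-\delta$ near $[-1/b,1/b]$, and (P2) gives the second statement.
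\end{proof}

\section{Test functions near an endpoint}

We keep the assumption \eqref{regime} and the scale $M=K$. The next lemma is a variant of the transference estimates in \cite[Theorem 1.2]{AGR}, with an exponentially small error.

\begin{lem}\label{local}
Let $0<b<1$. For large $K$ and all $f\in H$,
\begin{align*}
 \|\phi_f\|_{L^2(-b,b)}&\le C\|\U^*f\|+Ce^{-\delta K}\|f\|,\\
 \|\U^*f\|&\le C\|\phi_f\|_{L^2(-1/b,1/b)}+Ce^{-\delta K}\|f\|.
\end{align*}
\end{lem}
\begin{proof}
Choose $\beta>0$ such that the lower density of $\Lambda$ exceeds $(1+\beta)/\pi$. By Beurling's sampling theorem (see \cite{Ja}), the norms $\|g\|_{l^2(\Lambda)}$ and $\|g\|_{L^2(\RR)}$ are equivalent for entire functions $g\in L^2(\RR)$ of exponential type at most $1+\beta$.

Let $r=(1-b)K/2$, $m=\lfloor\beta r/(2e)\rfloor$ and $\sinc x=(\sin x)/x$. The function $\sinc^{2m}(\beta t/(2m))$ has type $\beta$, and its integral is bounded below. For $|t|\ge r$ it is at most $(r/(e|t|))^{2m}$. We normalize its integral to one and convolve it with the indicator function of $[-K+r,K-r]$. The result $W$ has type at most $\beta$ and satisfies $0\le W\le1$ on $\RR$, $W\ge\frac12$ on $[-bK,bK]$, and $W\le e^{-\delta K}$ outside $[-K,K]$.

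The norm equivalence, applied to $W\hat f$ and to $\hat f$, gives the first inequality. The second follows in the same way if $W$ is built with $K/b$ in place of $K$.
\end{proof}

We recall Bernstein's approximation theorem: if $g$ is entire and $\rho>0$, then
\begin{equation}\label{bern}
 \dist(g|_{(-1,1)},G)\le C_\rho e^{-n\rho}\max_{|\Im\vartheta|\le\rho}|g(\cos\vartheta)|.
\end{equation}

\begin{lem}\label{test}
Let $0<\theta<1$ and $\gamma,\kappa>0$. Suppose that functions $\lambda\in L^2(0,\infty)$, depending on $\tau$, and their transforms $\Psi(v)=\int_0^\infty\lambda(\xi)e^{i\xi v}d\xi$ satisfy
\begin{gather*}
 \|\lambda\|\le e^{o(\tau)},\qquad|\Psi(i/\tau)|\ge e^{-o(\tau)},\\
 \|\Psi\|_{L^2(\RR\setminus[-\theta,\theta])}\le e^{-\gamma\tau+o(\tau)},\qquad
 \|\lambda\|_{L^2(\theta\tau/2,\infty)}\le e^{-\kappa\tau+o(\tau)}.
\end{gather*}
Then every reconstruction satisfies $\mu(F)e^{-\kappa\tau}+\eta(F)e^{-\gamma\tau}\ge e^{-o(\tau)}$.
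\end{lem}
\begin{proof}
The Hankel transform $\mathcal H\lambda(s)=\int_0^\infty\lambda(\xi)J_0(2\sqrt{\xi s})\,d\xi$ is unitary on $L^2(0,\infty)$. Weber's integral $\int_0^\infty J_0(2\sqrt{\xi s})e^{izs}ds=\frac ize^{-i\xi/z}$, valid for $y>0$ \cite[\S13.3]{Wa}, gives
\[
 \Phi(z):=\int_0^\infty\mathcal H\lambda(s)e^{izs}ds=\frac iz\Psi(-1/z).
\]
Let $\ell=\sqrt{n\tau}$, so that $\tau=o(\ell)$ and $\ell=o(n)$. We define
\[
 g(x)=\sqrt K\,e^{-\ell(1-x)}\,\mathcal H\lambda(K(1-x))\quad\text{for }x<1,
\]
and $g(x)=0$ for $x\ge1$. Let $f$ be the restriction of $g$ to $(-1,1)$. Then
\[
 \phi_g(z)=e^{-iKz}\Phi(z+i\ell/K),\qquad\|g-f\|_{L^2(\RR)}\le e^{-2\ell}\|\lambda\|.
\]
The last bound is eventually smaller than any fixed power of $e^{-\tau}$. We estimate the three norms in \eqref{basic}.

(1.) By the Cauchy--Schwarz inequality, $\|g\|\ge|\Phi(i\tau)|=|\Psi(i/\tau)|/\tau$ for large $\tau$. Hence $\|f\|\ge e^{-o(\tau)}$.

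(2.) We have $\|\Phi\|_{L^2(-1/\theta,1/\theta)}=\|\Psi\|_{L^2(\RR\setminus[-\theta,\theta])}$, and $h_{1/\theta}(t+i\ell/K)\to1$ uniformly for $|t|\le\theta^{-1/2}$. By \eqref{two}, the $L^2$-norm of $\phi_g$ on this interval is at most $e^{-\gamma\tau+o(\tau)}$, and the same holds for $\phi_f$. Lemma \ref{local} gives $\|\U^*f\|\le e^{-\gamma\tau+o(\tau)}$.

(3.) We split $\lambda$ at $\theta\tau/2$. The upper part contributes at most $e^{-\kappa\tau+o(\tau)}$ to $\dist(f,G)$. The lower part contributes the restriction of an entire function $g_1$. For $x=\cos\vartheta$ the argument of $J_0$ is $2\sqrt{2\xi K}\sin(\vartheta/2)$, and $2\xi K\le\theta n^2$. Since $|J_0(u)|\le e^{|\Im u|}$ and $\sqrt{K\tau}=n$,
\[
 |g_1(\cos\vartheta)|\le n\|\lambda\|\exp\big(\ell\cosh\rho+2\sqrt\theta\,n\sinh(\rho/2)\big)\qquad\text{for }|\Im\vartheta|\le\rho.
\]
We fix $\rho$ with $2\sqrt\theta\sinh(\rho/2)<\rho$. By \eqref{bern}, $g_1$ is within $e^{-\delta n}$ of $G$. Thus $\dist(f,G)\le e^{-\kappa\tau+o(\tau)}$.
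\end{proof}

\section{Proofs}

\textbf{Proof of Theorem \ref{rate}(i).}
Here $c_\nu>0$, and so $R>b$. Take $M=N$, and let $f\in U^\perp$ attain the maximum in \eqref{sine}. Then $\phi_f/\Pi_N$ is entire and $|\phi_f|\le\sqrt{2N}e^{N|y|}$. The function $\log|\phi_f/\Pi_N|-N\psi$ is upper semicontinuous on $\CC$ and subharmonic on $D$. By \eqref{unif} and Lemma \ref{psi}, it is at most $NV+o(N)$ uniformly on $|z|\ge R$. There $V$ is bounded, and $V=0$ on the slits. So (P1) shows that this function is at most $o(N)$ on all of $\CC$. With \eqref{descent} we obtain
\begin{equation}\label{major}
 \limsup N^{-1}\log|\phi_f(z_N)|\le|y|-V(z)\qquad\text{whenever }z_N\to z.
\end{equation}

Let $\Gamma=\Gamma_{R,\eps}$ be as in Lemma \ref{compare}. Then $V>0$ on $[-t_1,t_1]$ and $V>V_c$ on $\Gamma$. Both sets are compact and $V$ is even. By \eqref{major} and Lemma \ref{debye}, both terms in Lemma \ref{contour} are therefore exponentially small in $N$. Thus $\sin\varphi_{GU}\le e^{-\delta N}$, and \eqref{known} finishes the proof.\qed

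\medskip
\textbf{Proof of Theorem \ref{rate}(ii).}
We construct a Gaussian that is exponentially close to both $G$ and $U^\perp$. By \eqref{X}, $X(t)\to1$ and $t^2(1-X(t)^2)\to c_\nu^2$ as $t\to\infty$. We can therefore fix
\[
 t_0>R+2\quad\text{and}\quad0<x_0<x_1<X(t_0)\le1\quad\text{with}\quad t_0\sqrt{1-x_0^2}<c.
\]
On the real line we consider
\begin{gather*}
 g(x)=\sqrt{\tfrac N{2\pi}}\,e^{iNt_0(x-x_0)-N(x-x_0)^2/2},\\
 E(z):=\hat g(Nz)=e^{-iNx_0z-N(z-t_0)^2/2}.
\end{gather*}
For large $N$ we have $\|g\|_{L^2(-1,1)}\ge2$.

(1.) \textit{The distance to $G$.} For real $\vartheta$ and $|\beta|\le\eps$, the real part of the exponent of $g$ at $\cos(\vartheta+i\beta)$, divided by $N$, is at most
\[
 \eps t_0|\sin\vartheta|-\tfrac12(\cos\vartheta-x_0)^2+O(\eps^2).
\]
As $\eps\to0$, the maximum over $\vartheta$ is $\eps t_0\sqrt{1-x_0^2}+o(\eps)$. For a small fixed $\eps$ this is less than $c\eps$. Since $n\ge cN$, \eqref{bern} gives $\dist(g|_{(-1,1)},G)\le e^{-\delta N}$.

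(2.) \textit{A $\bar\partial$-problem.} By \eqref{X} we can fix $0<\rho\le(x_1-x_0)/2$ such that $L+\psi\ge x_1|y|$ on the disc $|z-t_0|\le2\rho$. On this disc
\begin{equation}\label{gauss}
 N^{-1}\log|E|=x_0y+y^2-\tfrac12|z-t_0|^2\le L+\psi-\tfrac12|z-t_0|^2.
\end{equation}
Let $0\le\chi\le1$ be smooth, supported in the disc, and equal to $1$ on $|z-t_0|\le\rho$. Let $W(z)=\sinc^4((z-t_0)/4)$. For large $N$ the function $W\Pi_N$ has no zeros in the disc. By \eqref{gauss} and \eqref{unif}, the smooth function $\phi=E\,\bar\partial\chi/(W\Pi_N)$ satisfies
\[
 |\phi|\le e^{(N-1)\psi-N\rho^2/2+o(N)}.
\]
Since $\psi$ is subharmonic, H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} provides a solution of $\bar\partial q=\phi$, necessarily smooth, with
\[
 \int_\CC\frac{|q|^2e^{-2(N-1)\psi}}{(1+|z|^2)^2}\le\int_\CC|\phi|^2e^{-2(N-1)\psi}\le e^{-N\rho^2+o(N)}.
\]
Let $\Delta$ be the disc of radius $1/N$ around $z$. The Cauchy--Pompeiu formula gives $|q(z)|\le N\|q\|_{L^2(\Delta)}+2N^{-1}\sup_\Delta|\phi|$. Since $\psi$ is uniformly continuous, it follows that uniformly on $\CC$,
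\[
 |q(z)|\le(1+|z|)^2e^{(N-1)\psi(z)-N\rho^2/2+o(N)}.
\]

(3.) \textit{The distance to $U^\perp$.} We use $L+\psi\le|y|$, together with \eqref{unif} for $|z|\ge R+1$ and \eqref{descent} for $|z|\le R+1$. This gives, uniformly on $\CC$,
\[
 |\Pi_N(z)|e^{(N-1)\psi(z)}\le(1+|z|)e^{(N-1)|y|+o(N)}.
\]
Moreover $|W(z)|\le C(1+|z|)^{-4}e^{|y|}$, and consequently
\begin{equation}\label{error}
 |W\Pi_Nq|\le(1+|z|)^{-1}e^{N|y|-N\rho^2/2+o(N)}.
\end{equation}
The function $Y=\chi E-W\Pi_Nq$ is entire and vanishes at the zeros of $\Pi_N$. By \eqref{error} and the Paley--Wiener theorem, $Y(z)=\hat f(Nz)$ for some $f\in H$, and $\U^*f=0$. By \eqref{error} and the decay of $E$ we have $\|Y-E\|_{L^2(\RR)}\le e^{-\delta N}$. Hence $\|f-g\|_{L^2(\RR)}\le e^{-\delta N}$.

Altogether $\|f\|\ge1$, $\dist(f,G)\le e^{-\delta N}$ and $\U^*f=0$. The claim follows from \eqref{basic}.\qed

\medskip
\textbf{Proof of Theorem \ref{gs}.}
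(1.) Let $\gamma>1/4$, and suppose that along a subsequence there are unit vectors $p\in G$ with $\|\U^*p\|\le e^{-\gamma\tau}$. Choose $b<1$ with $4b\gamma>1$. By Lemma \ref{local}, $\|\phi_p\|_{L^2(-b,b)}=O(e^{-\gamma\tau})$, and by symmetry the same holds for $\tilde p$. Lemma \ref{edge} shows that $a_p$ and $a_{\tilde p}$ tend to zero uniformly on $[-1/b,1/b]$. By \eqref{split}, $\phi_p\to0$ also in $L^2(\RR\setminus[-b,b])$. This contradicts $\|\phi_p\|^2=2\pi$. Thus $F_1$ exists for large $K$, and \eqref{known} gives $\eta(F_1)\le e^{\tau/4+o(\tau)}$.

(2.) Let $3/4<\theta^3<1$ and $T=\tau/(4\theta^2)$. We use the Kaiser--Bessel window \cite{KS} and its known transform,
\begin{gather*}
 \lambda(\xi)=e^{-\theta T}I_0\big(\theta\sqrt{\xi(2T-\xi)}\big)\,1_{[0,2T]}(\xi),\\
 \Psi(v)=2e^{-\theta T}e^{iTv}\,\frac{\sin(T\sqrt{v^2-\theta^2})}{\sqrt{v^2-\theta^2}}.
\end{gather*}
Since $0<I_0(x)\le e^x$ for $x\ge0$, we have $0\le\lambda\le1$. Moreover $\Psi(i/\tau)\ge e^{-2T/\tau}\Psi(0)\ge\delta$. For real $v$ with $|v|>\theta$,
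\[
 |\Psi(v)|\le2e^{-\theta T}\min\{T,(v^2-\theta^2)^{-1/2}\}.
\]
For $2\theta^3T=\theta\tau/2\le\xi\le2T$ we have $\xi(2T-\xi)\le4T^2(1-\theta^3)$. Hence Lemma \ref{test} applies with
\[
 \gamma=\frac1{4\theta},\qquad\kappa=\frac{1-2\sqrt{1-\theta^3}}{4\theta}.
\]
By step (1.), $\eta(F_1)e^{-\gamma\tau}\le e^{-\delta\tau}$, and so $\mu(F_1)\ge e^{\kappa\tau-o(\tau)}$. Letting $\theta\to1$, we get $\mu(F_1)\ge e^{\tau/4-o(\tau)}$.

(3.) Since $\Lambda$ is separated, $\|\U^*\|\le C$. Therefore $\mu(F_1)\le1+\|F_1\|\le1+C\eta(F_1)$, and both limits equal $1/4$.\qed

\medskip
\textbf{Proof of Theorem \ref{price}(i).}
Let $0<\gamma<\pi/4$, and choose $\theta<1$ with $\gamma<\pi\theta^3/4$. We set
\[
 q(t)=\gamma(1+\theta^{2m})\frac{t^{2m}}{t^{2m}+\theta^{4m}},\qquad\beta=\frac1\pi\int_\RR\frac{q(t)}{t^2}\,dt.
\]
Then $q(t)\ge\gamma$ for $|t|\ge\theta$, and $\beta\to2\gamma/(\pi\theta^2)$ as $m\to\infty$. We fix $m$ with $\beta<\theta/2$.

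By partial fractions there is a rational function $\Theta$, bounded at infinity and with all poles in the open lower half-plane, such that $\Re\Theta=-q$ on $\RR$ and $\Theta(0)=0$. The Poisson formula gives $\Re\Theta(iy)=-\beta y+o(y)$ as $y\downarrow0$, and hence $\Im\Theta'(0)=\beta$. The function
\[
 \Psi(v)=\frac{e^{\tau\Theta(v)}}{v+i}
\]
belongs to $H^2$ of a fixed half-plane $\Im v>-\rho_0$. It is therefore the transform of some $\lambda\in L^2(0,\infty)$, and the first three conditions of Lemma \ref{test} hold.

Uniformly in $t\in\RR$ we have
\[
 \Re\Theta(t-i\rho)=-q(t)+\rho\Im\Theta'(t)+O(\rho^2).
\]
Since $q$ is bounded below outside every neighbourhood of $0$, the supremum over $t$ is $\beta\rho+o(\rho)$ as $\rho\downarrow0$. For a small fixed $\rho>0$ it thus equals $\theta\rho/2-\kappa$ with some $\kappa>0$. By Plancherel's theorem,
\[
 \|\lambda\|_{L^2(\theta\tau/2,\infty)}\le e^{-\rho\theta\tau/2}\|\Psi(\cdot-i\rho)\|_{L^2(\RR)}\le Ce^{-\kappa\tau}.
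\]
If $\log\mu(F)=o(\tau)$, then Lemma \ref{test} gives $\eta(F)\ge e^{\gamma\tau-o(\tau)}$. Finally we let $\gamma\to\pi/4$.\qed

\medskip
\textbf{Proof of Theorem \ref{price}(ii).}
Choose $b<1$ with $2b\gamma/\pi>1/2$. For $y>0$ and $v=-1/z$,
\[
 \frac{h_b(z)}{\Im v}=\frac1\pi\int_{-b}^b\frac{ds}{|1+sv|^2}.
\]
The right side is lower semicontinuous in $v\in\CC$. For $v\in[-1/b,1/b]$ it equals $2b/(\pi(1-b^2v^2))\ge2b/\pi$. Hence for small $\eps$ the function $\gamma h_b(z)-\frac12\Im v$ is positive at the nonreal points of $\Gamma=\Gamma_{b,\eps}$. At the endpoints it tends to $\gamma$, and so it has a positive lower bound.

Let $f\in U_\gamma^\perp$ with $\|f\|=1$. Then $\|\U^*f\|^2=\langle\s f,f\rangle\le e^{-2\gamma\tau}$, and Lemma \ref{local} gives $\|\phi_f\|_{L^2(-b,b)}\le Ce^{-\gamma\tau}$. We insert \eqref{twof} and the first statement of Lemma \ref{edge} into Lemma \ref{contour} and obtain
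\[
 \|P_Gf\|\le Ce^{-\gamma\tau}+Ce^{-\delta\tau}\int_\Gamma y^{-1/2}|dz|.
\]
The integral is finite, and therefore $\sin\varphi_{GU_\gamma}\le e^{-\delta\tau}$. By \eqref{known}, applied to $U_\gamma$, the projection $F$ exists and $\mu(F)=\|F\|\le1+e^{-\delta\tau}$. Its kernel contains $U_\gamma^\perp$. Thus for all $f\in H$,
\[
 \|Ff\|\le2\|P_{U_\gamma}f\|\le2e^{\gamma\tau}\|\U^*f\|.
\]
This shows that $F$ factors through $\U^*$ and that $\eta(F)\le2e^{\gamma\tau}$.\qed

\section{Comparison of the two projections}

Let $\{\omega_j\}_{j\in\mathbb Z}$ be a strictly increasing sequence with $\omega_j/j\to\pi/d$ as $|j|\to\infty$, where $d>1$. Its truncations to $[-K,K]$ have $N\sim2dK/\pi$ elements, and their distribution is uniform on $[-b,b]$ with $b=\pi/(2d)$. Equation \eqref{defR} reads $\arcsin(b/R)=b$. Consequently
\[
 R=\frac b{\sin b},\qquad c_\nu^2=\sqrt{R^2-b^2}=b\cot b,
\]
which is the formula from the introduction. Table \ref{tab} lists some values.

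\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
oversampling factor $d$ & $1$ & $1.01$ & $1.1$ & $1.5$ & $2$ & $4$\\ \hline\hline
$c_\nu$ & $0$ & $0.156$ & $0.453$ & $0.778$ & $0.886$ & $0.974$\\ \hline
samples per degree, $1/c_\nu$ & $\infty$ & $6.43$ & $2.21$ & $1.29$ & $1.13$ & $1.03$\\ \hline
\end{tabular}
\medskip
\caption{The sampling rate of frame independent sampling.}\label{tab}
\end{table}

The surplus need not be spread over the band. Suppose that a fraction $0<\eps<1$ of the frequencies is of size $o(N)$, and that the others form a symmetric section of the Nyquist grid. Then $d\nu=\eps\,d\delta_0+ds/\pi$ with $b=\pi(1-\eps)/2$, and the choice $r=b$ in \eqref{cnu} gives $c_\nu^2\ge\pi\eps(1-\eps)$. Thus spending one percent of the samples on additional low frequencies raises the attainable degree from $O(\sqrt N)$ to at least $0.17N$.

Finally, assume that the sequence $\{\omega_j\}$ above is separated and has lower Beurling density greater than $1/\pi$, and let $\sqrt K\ll n\ll K$. Then all three theorems apply. From the same data, frame independent sampling is asymptotically as accurate as the orthogonal projection $P_G$, whereas generalized sampling loses the factor $e^{\tau/4+o(\tau)}$ in the worst case. On the other hand, every sequence of reconstructions with bounded $\mu$, and in particular $F_0$, satisfies
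\[
 \eta(F)\ge\eta(F_1)^{\pi-o(1)},
\]
and by Theorem \ref{price}(ii) the exponent $\pi$ cannot be increased. We have not determined the exact exponential growth of $\eta$ when $n$ is proportional to $K$.

\end{document}
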